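\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumitem,natbib}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\pf}[1]{\medskip\noindent\emph{#1.}\ }
\newcommand{\qed}{\hfill$\square$\medskip}

\title{\LARGE\bf Where Should Misrouted Jobs Go?\\ Fallback Design for Shortest-Queue Routing on Identical Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When dynamic routing fails, a fallback mechanism assigns the job without looking at the queues. With identical servers, it is natural to spread such jobs evenly. We show that this is suboptimal in the model of Xie, Wang and Jin: Poisson arrivals, $n\ge2$ exponential servers, shortest-queue routing that fails with probability $a\in(0,1)$, and costly protection against faults. If ties are broken in a fixed order, the uniform fallback never minimizes the discounted cost from the empty state, and a single default queue is exactly optimal for sufficiently small $a$. For the unprotected system at a fixed load $\rho<1$, we determine the least stationary delay over all fallbacks and routing rules as $n\to\infty$, with an explicit error bound. It is attained by two pools of servers. For $a\le(1-\rho)/(2\rho)$, the optimal number of waiting jobs per server is $a^2\rho^2/(1-\rho)$, whereas the uniform fallback gives at least $a\rho^2/(1-a\rho)$. Finally, when faults are rare or protection is cheap, in an explicit sense, we solve the joint many-server problem of fallback, routing and protection. In that range, a protecting policy that ignores the state is asymptotically optimal.
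\end{abstract}

\section{Introduction}

Server farms, production lines and road networks commonly send each arrival to the least congested of several parallel queues. Doing so requires a measurement and an instruction, and either can be lost. The job must then be placed by a rule fixed in advance. Two such rules are typical:
\begin{enumerate}[noitemsep]
\item \textbf{Random placement:} a load balancer that gets no reply from its monitor picks a server by hashing.
\item \textbf{Default queue:} a conveyor that loses its controller sends the part to a designated station.
\end{enumerate}

\citet{xie} cover both by a probability vector $p$. In their reliability model, jobs join the shortest queue (JSQ), except that an unprotected job suffers a fault with probability $a$ and then joins queue $i$ with probability $p_i$. They take $p$ as given and study when to pay for protection. They also note that $p$ may be set by a fallback mechanism. In that case it is a decision of the operator, which leads to two questions:
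\begin{enumerate}[label=(\roman*)]
\item \emph{Which fallback distribution is best for identical servers?}
\item \emph{How should protection be used once the fallback is well chosen?}
\end{enumerate}
Symmetry suggests the uniform distribution. So do the stability condition and the queue bound in \citet[Proposition 1]{xie}, both of which favor a small $\max_ip_i$. We show that an uneven fallback does better, and that the gain can be large. At load $0.8$ with one percent of faults and no protection, it reduces waiting by a factor of twenty in the many-server limit.

Our questions connect to two bodies of work: load balancing with partial flexibility and asymmetric allocation. In the first, the blind traffic is part of the data. \citet{foley} study stability and tails for given dedicated streams. \citet{menich} and \citet{akgun} extend the optimality of JSQ \citep{winston} to symmetric systems in which only some jobs can be routed. \citet{moyal} and \citet{banerjee} analyze routing probabilities that depend on the ranks of the queues, and \citet{you} compares fallback rules by the information they use. Later work on the model of \citet{xie} has concentrated on learning the equilibrium of its security game \citep{zhan}. We know of no earlier result that optimizes the split of the blind traffic in this setting. In the second body of work, the closest idea is due to \citet{vocking}, who showed that uneven sampling combined with a fixed tie-breaking order improves multiple-choice allocation of balls to bins. We use the same two ingredients, with a different model, objective and method.

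The mechanism is simple. A correctly routed job needs only one idle server and can find it anywhere. A misrouted job needs the server it hits to be idle. Total idle time is fixed by the load, so it should be collected on the servers that receive misrouted jobs. A fixed tie-breaking order does this without departing from JSQ.

To treat a fixed number of servers, we combine a majorization coupling with a reflection argument. To find the many-server optimum, we write the excess delay of any unprotected design as a sum of nonnegative terms. State-dependent protection is harder, because it lets the operator time the faults, so that a server could alternate between the two kinds of traffic. We show that, in the range we treat, the idle time lost at each change of role exceeds the gain.

\textbf{Our results} can be summarized as follows:
\begin{itemize}
\item \textbf{Symmetry breaking:} Under JSQ with ordered ties, the uniform fallback is not even a local minimizer of the optimal discounted cost from the empty state. This holds for every $n\ge2$, every $a\in(0,1)$ and every protection cost. With the other parameters fixed and $a$ small, a default queue is the unique minimizer (Theorem~\ref{thm:fixed}).
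\item \textbf{Optimal design:} Without protection, we give a closed-form lower bound on stationary waiting for all fallbacks and routing rules. Two pools attain it asymptotically when the spare capacity is much larger than $\sqrt{n\log n}$ and the fault rate is at least a fixed power of $1/n$ (Theorem~\ref{thm:pools}).
\item \textbf{Protection:} With load $\rho$ and protection cost rate $cn$, we find the many-server limit of the optimal long-run cost whenever $\min\{a\rho/(1-\rho),\,c/(2a\rho)\}\le1/25$. Constant protection attains it (Theorem~\ref{thm:joint}).
\end{itemize}

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:fixed}--\ref{sec:joint} state and prove the three theorems, and Section~\ref{sec:end} lists open problems. Three supporting proofs are in the appendix.

\section{Parallel servers and fallback designs}\label{sec:model}

\subsection{Parallel server system}
There are $n\ge2$ servers, each with its own first-come-first-served queue. Jobs arrive in a Poisson stream of rate $\lambda>0$. Server $i$ completes jobs at the \emph{ticks} of a unit-rate Poisson process $S_i$, and a tick at an empty queue is \emph{wasted}. The vector of queue lengths, including jobs in service, is $X(t)\in\mathbb Z_{\ge0}^n$. We write $|x|=\sum_ix_i$ and $x_{\min}=\min_ix_i$, and $e_i$ is the $i$th unit vector.

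The fault probability is $a\in(0,1)$. In state $x$, the operator protects with probability $b(x)$ and pays at rate $c_bb(x)$, where $c_b>0$. An arrival is \emph{stray} with probability $a(1-b(x))$ and \emph{routed} otherwise. A stray job joins queue $i$ with probability $p_i$.

\begin{defn}[Design]
A design consists of a fallback distribution $p$, a protecting policy $b:\mathbb Z_{\ge0}^n\to[0,1]$, and a routing rule, which gives for each state the distribution of the queue joined by a routed job. The design is unprotected if $b\equiv0$. It is stable if $X$ has a stationary law with finite mean.
\end{defn}

Our lower bounds hold for all routing rules. Our constructions use only \emph{ordered JSQ}, which selects the lowest index $i^*(x)$ among the shortest queues. This rule belongs to the model of \citet{xie}, where tie-breaking probabilities are arbitrary. Let $\bar p=(1/n,\dots,1/n)$. Under $\bar p$, the controlled dynamics of the sorted queue lengths do not depend on tie-breaking, so ordering the ties gains nothing by itself.

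\subsection{Costs}
For a discount rate $\gamma>0$ and ordered JSQ, let
\[
J(x;p,b)=\E_x\int_0^\infty e^{-\gamma t}\big(|X(t)|+c_bb(X(t))\big)\,dt,\qquad J_p^*(x)=\min_bJ(x;p,b).
\]
By standard theory \citep[Section 6.10]{puterman}, history-dependent policies do no better, and $J_p^*$ is the unique solution of linear growth of the optimality equation. It is optimal to protect exactly in the states where
\begin{equation}\label{eq:protect}
a\lambda\Big(\sum_ip_iJ_p^*(x+e_i)-J_p^*(x+e_{i^*(x)})\Big)>c_b.
\end{equation}

For long-run costs we assume $\lambda<n$ and write
\[
F=a\lambda,\qquad H=(1-a)\lambda,\qquad I=n-\lambda
\]
for the faulty traffic, the healthy traffic and the idle capacity. For a stable design, $X$ denotes the stationary state. The mean numbers of waiting jobs are $Q_i=\E(X_i-1)^+$ and $Q=\sum_iQ_i$. The long-run cost is $\lambda+Q+c_b\E b(X)$, and its first term is the same for all designs.

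\subsection{Flow balance}
Let $A_i(x)$ be the total arrival rate to queue $i$ in state $x$. Equating the crossing rates between levels $j$ and $j+1$ gives $\Pp(X_i=j+1)=\E[A_i(X);X_i=j]$. Summing with weights $1$ and $j$, we obtain
\begin{equation}\label{eq:flow}
\Pp(X_i>0)=\E A_i(X),\qquad Q_i=\E[A_i(X)X_i].
\end{equation}
The next estimate is proved in Appendix~\ref{app:tails}.

\begin{lem}\label{lem:tails}
Consider unprotected JSQ with $\sigma:=\max\{\lambda/n,\,F\max_ip_i\}<1$. The system is stable, its mean emptying time from $x$ is $O(1+|x|^2)$, and $\sum_i\Pp(X_i\ge j)\le n\sigma^j$ for all $j\ge0$.
\end{lem}

\section{Fallback for a fixed number of servers}\label{sec:fixed}

Our first result says that some stray traffic should always be moved toward the end of the tie-breaking order, and that all of it should be when faults are rare.

\begin{thm}[Symmetry breaking]\label{thm:fixed}
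Fix $n\ge2$ and $\lambda,\gamma,c_b>0$, and use ordered JSQ. Let $p^\epsilon=\bar p+\epsilon(e_n-e_1)$.
\begin{enumerate}[label=(\roman*)]
\item For every $a\in(0,1)$, we have $J^*_{p^\epsilon}(0)<J^*_{\bar p}(0)$ for all sufficiently small $\epsilon>0$.
\item For every $a\in(0,1)$, if $\lambda<n$, the unprotected system has a strictly smaller $Q$ under $p^\epsilon$ than under $\bar p$ for all sufficiently small $\epsilon>0$.
\item There is $a_0=a_0(n,\lambda,\gamma,c_b)>0$ such that, for $0<a<a_0$, the default queue $p=e_n$ is the unique minimizer of $p\mapsto J_p^*(0)$.
\end{enumerate}
\end{thm}

The proof rests on two facts about the uniform fallback: a job costs more in a longer queue, and earlier servers tend to have longer queues. Both hold strictly at the states
\[
x^{l,i}=(l,\dots,l)+e_1+\dots+e_i,\qquad l\ge0,\quad 1\le i<n.
\]

\subsection{Coupling and reflection}

\begin{lem}\label{lem:schur}
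Let $0\le a<1$, and let $V$ be $J_{\bar p}^*$ or $J(\cdot\,;\bar p,0)$. Then $V$ is symmetric, and $V(x+e_i)-V(x+e_j)\ge0$ whenever $x_i\ge x_j$. This difference tends to zero as $x_{\min}\to\infty$. It is positive when $x=x^{l,i}$ and $j=i+1$.
\end{lem}

\pf{Proof}
Symmetry holds because tie-breaking is irrelevant under $\bar p$. We use the classical weak majorization coupling; see \citet{akgun}. Start copies $Y$ and $Y'$ from $x+e_j$ and $x+e_i$. Let $Y'$ use the policy defining $V$, and let $Y$ copy its protection decisions. Apply each arrival and each tick to the queue of the same rank in both copies.

Put $\Sigma_l(y)=\sum_k(y_k-l)^+$ and $n_l(y)=\#\{k:y_k\ge l\}$. Initially $\Sigma_l(Y)\le\Sigma_l(Y')$ for all $l\ge0$. If equality holds at level $l$, the inequalities at the adjacent levels give $n_l(Y)\le n_l(Y')$ and $n_{l+1}(Y)\ge n_{l+1}(Y')$. Hence an arrival that raises $\Sigma_l(Y)$ also raises $\Sigma_l(Y')$, and a tick that lowers $\Sigma_l(Y')$ also lowers $\Sigma_l(Y)$. The inequalities therefore persist. Level zero gives $|Y|\le|Y'|$, so the difference is nonnegative.

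For an upper bound, let $Y'$ copy the decisions of $Y$ instead. The totals agree during the first $x_{\min}$ ticks, and afterwards they differ by at most the number of ticks so far. Discounting gives the limit zero.

Finally, for $x=x^{l,i}$ and $j=i+1$, the longest queues have lengths $l+1$ and $l+2$. With positive probability, the first events are ticks at the second longest queue, until all queues but the longest are empty. Then $|Y|<|Y'|$.
\qed

Let $\pi(x)=\gamma\int_0^\infty e^{-\gamma t}\Pp_0(X(t)=x)\,dt$ be the discounted occupation law.

\begin{lem}\label{lem:reflect}
Let $0\le a<1$ and $p=\bar p$. Use ordered JSQ and a symmetric policy $b$. Fix $i<n$, and let $\tilde x$ be $x$ with coordinates $i$ and $i+1$ exchanged. Then $\pi(x)\ge\pi(\tilde x)$ whenever $x_i>x_{i+1}$, with strict inequality at every $x^{l,i}$. The same holds for the stationary law, if it exists.
\end{lem}

\pf{Proof}
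Let $\mathcal X=\{x:x_i>x_{i+1}\}$ and $D(x)=\pi(x)-\pi(\tilde x)$. Write $q(y,x)$ for the transition rates and $q(x)$ for the total rate out of $x$. Servers $i$ and $i+1$ are adjacent in the order, so $q(\tilde y,\tilde x)=q(y,x)$ for $y\in\mathcal X$. Any other state that can jump into $\mathcal X$ has $y=\tilde y$. Subtracting the balance equations at $x\in\mathcal X$ and at $\tilde x$ gives
\begin{equation}\label{eq:reflect}
(\gamma+q(x))D(x)=\sum_{y\in\mathcal X}D(y)q(y,x)+\sum_{y=\tilde y}\pi(y)\big(q(y,x)-q(y,\tilde x)\big).
\end{equation}
Only routed arrivals contribute to the last sum. That sum is nonnegative, since server $i+1$ never wins a tie against server $i$. Taking negative parts and summing over $\mathcal X$ gives $\gamma\sum_{\mathcal X}D^-\le0$, so $D\ge0$.

At $x=x^{l,i}$, the state $y=x-e_i$ has $y=\tilde y$, $\pi(y)>0$ and $i^*(y)=i$. Thus the last sum is positive, and so is $D(x)$. For the stationary law, let $\gamma\downarrow0$ to get $D\ge0$, and use \eqref{eq:reflect} with $\gamma=0$ for strictness.
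\qed

\subsection{Perturbing the fallback}

Let $V=J(\cdot\,;p,b)$, and let $\pi'$ be the occupation law under $(p',b)$. Dynkin's formula gives
\begin{equation}\label{eq:diff}
\gamma\big(J(0;p',b)-J(0;p,b)\big)=a\lambda\sum_x\pi'(x)(1-b(x))\sum_i(p_i'-p_i)V(x+e_i).
\end{equation}

\pf{Proof of Theorem~\ref{thm:fixed}(i)}
Take $V=J_{\bar p}^*$ and the policy $b$ given by \eqref{eq:protect}. By Lemma~\ref{lem:schur}, $b$ is symmetric and $b(x^{l,i})=0$ for large $l$. Put $\Theta_i=\sum_x\pi(x)(1-b(x))V(x+e_i)$. Pairing $x$ with $\tilde x$ and using both lemmas, we find
\begin{equation}\label{eq:theta}
\Theta_i-\Theta_{i+1}=\sum_{x_i>x_{i+1}}\big(\pi(x)-\pi(\tilde x)\big)(1-b(x))\big(V(x+e_i)-V(x+e_{i+1})\big)>0.
\end{equation}
The law $\pi'$ is continuous in $p'$. Its moments are uniformly bounded, because $|X(t)|$ is at most the number of arrivals. For $p'=p^\epsilon$, the right side of \eqref{eq:diff} is therefore $a\lambda\epsilon(\Theta_n-\Theta_1+o(1))<0$. Optimizing $b$ for $p^\epsilon$ can only lower the cost further.
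\qed

For the other two parts, couple unprotected copies started from $x$ and $x+e_i$, now by server label. They differ by one job at a single queue until they merge at a time $\tau$. Indeed, a routed job is placed differently only if the smaller copy sends it to that queue, and this merely moves the discrepancy. Thus, for every $p$,
\begin{equation}\label{eq:onejob}
J(x+e_i;p,0)-J(x;p,0)=\E\int_0^\tau e^{-\gamma t}dt,
\end{equation}
and $\tau$ is at most the emptying time of the larger copy.

\pf{Proof of Theorem~\ref{thm:fixed}(ii)}
By \eqref{eq:onejob} and Lemma~\ref{lem:tails}, $J(x;\bar p,0)-J(0;\bar p,0)$ increases as $\gamma\downarrow0$ to a function $V$ of polynomial growth. This function solves the Poisson equation: $|x|+\mathcal LV(x)$ is constant, where $\mathcal L$ is the generator under $\bar p$. By the coupling in Lemma~\ref{lem:schur}, the differences considered there increase as $\gamma\downarrow0$. Hence \eqref{eq:theta} holds for $V$ and the stationary law.

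For $p'$ near $\bar p$, Lemma~\ref{lem:tails} gives stationary laws $\pi'$ with uniformly geometric tails. They are continuous in $p'$, by tightness and uniqueness. Integrating the Poisson equation against $\pi'$ gives \eqref{eq:diff} with the difference of the stationary means on the left. We conclude as in (i).
\qed

\pf{Proof of Theorem~\ref{thm:fixed}(iii)}
The increments in \eqref{eq:onejob} lie in $[0,1/\gamma]$. If $a\lambda\le\gamma c_b$, then $J(\cdot\,;p,0)$ solves the optimality equation for every $p$. With $V=J(\cdot\,;e_n,0)$, equation \eqref{eq:diff} becomes
\[
\gamma\big(J_{p'}^*(0)-J^*_{e_n}(0)\big)=a\lambda\sum_{i<n}p_i'\sum_x\pi'(x)\big(V(x+e_i)-V(x+e_n)\big).
\]
Let $a\to0$. Coupling until the first fault shows that $\pi'$ tends to the fault-free occupation law in total variation, uniformly in $p'$. The increments of $V$ converge boundedly to their fault-free values. So the inner sum converges, uniformly in $p'$, to the value of $\Theta_i-\Theta_n$ at $a=0$ and $b\equiv0$. This value is positive by \eqref{eq:theta}.
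\qed

\section{Optimal fallback for many servers}\label{sec:pools}

We now minimize $Q$ over all unprotected designs. Define
\[
z_1=\frac{(F-I/2)^+}{n-F},\qquad z_2=\frac{F-Hz_1}{I}.
\]
Then $(z_1,z_2)=(0,F/I)$ if $F\le I/2$, and $z_2=z_1+1/2$ otherwise. Put
\[
Q^\star=Iz_2^2+H(z_1^2+z_1)=
\begin{cases}F^2/I,&F\le I/2,\\[3pt] \dfrac{F\lambda-IH/4}{n-F},&F>I/2.\end{cases}
\]

\begin{defn}[Two-pool design]
Let $\Lambda=\log(n/\min\{1,F\})$, $s=\lceil5\sqrt{n\Lambda}\rceil+1$ and $k=\lceil H(1+z_1)\rceil+s$, and suppose $k<n$. Servers $1,\dots,k$ form the front pool and share the stray rate $Hz_1$ equally. The others form the reserve and share the stray rate $Iz_2$ equally. Routed jobs follow ordered JSQ over all $n$ servers.
\end{defn}

\begin{thm}[Optimal unprotected design]\label{thm:pools}
Let $\lambda<n$ and $0<a<1$.
\begin{enumerate}[label=(\roman*)]
\item Every stable unprotected design has $Q\ge Q^\star$. If its fallback is uniform, then $Q\ge F\lambda/(n-F)$, whatever its routing rule.
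\item If $\varepsilon:=12\sqrt{n\Lambda}/I\le1$, the unprotected two-pool design is well defined and stable, and $Q\le(1+\varepsilon)Q^\star$.
\end{enumerate}
\end{thm}

For fixed $a$ and $\rho=\lambda/n$, the relative error is $O(\sqrt{\log n/n})$. If $a\le(1-\rho)/(2\rho)$, all stray jobs go to the reserve, and $Q/n\to a^2\rho^2/(1-\rho)$. The uniform fallback gives $Q/n\ge a\rho^2/(1-a\rho)$. The design thus turns an effect of first order in $a$ into one of second order. The front pool starts to receive stray jobs only when the limiting load of the reserve reaches $1/3$.

Some condition on $I$ is needed in (ii). If $I$ is of order $\sqrt n$ and $F=o(\sqrt n)$, then $Q^\star=o(\sqrt n)$, while even the pooled $M/M/n$ queue has order $\sqrt n$ waiting jobs \citep{halfin}.

\subsection{An identity for the excess delay}

\pf{Proof of Theorem~\ref{thm:pools}(i)}
Let $r_i=Fp_i$ be the stray rate at server $i$. Let $h_i=\E A_i(X)-r_i$ be its routed rate and $\iota_i=1-r_i-h_i$ its idle probability. Put $d_i=\E[(A_i(X)-r_i)X_i]\ge0$. By \eqref{eq:flow},
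\[
Q_i=r_i(Q_i+r_i+h_i)+d_i.
\]
Since $Q_i$ is finite, $r_i<1$. With $\zeta_i=r_i/(1-r_i)$ we have $r_i=\zeta_i(\iota_i+h_i)$, and so
\begin{equation}\label{eq:Qi}
Q_i=\zeta_i(r_i+h_i)+(1+\zeta_i)d_i=\iota_i\zeta_i^2+h_i(\zeta_i^2+\zeta_i)+(1+\zeta_i)d_i.
\end{equation}
Under $\bar p$ every $\zeta_i$ equals $F/(n-F)$, which gives the second claim.

In general, $\sum_i\iota_i=I$, $\sum_ih_i=H$ and $\sum_i\zeta_i(\iota_i+h_i)=Iz_2+Hz_1$. We also have $z_1(1+2z_1-2z_2)=0$. Completing squares in \eqref{eq:Qi} yields
\begin{equation}\label{eq:sos}
Q-Q^\star=\sum_i\Big[\iota_i(\zeta_i-z_2)^2+h_i(\zeta_i-z_1)^2+(1+2z_1-2z_2)h_i\zeta_i+(1+\zeta_i)d_i\Big].
\end{equation}
Every term is nonnegative, because $z_2\le z_1+1/2$.
\qed

Identity \eqref{eq:sos} also explains why two pools appear. A design close to $Q^\star$ must place most idle time on servers with $\zeta_i$ near $z_2$, and most routed traffic on servers with $\zeta_i$ near $z_1<z_2$.

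\subsection{Performance of the two-pool design}

\pf{Proof of Theorem~\ref{thm:pools}(ii)}
The hypothesis implies $n\ge144\Lambda>99$ and $\sqrt{n\Lambda}>8$. Put $s'=k-H(1+z_1)$. Then
\[
s\le s'\le5\sqrt{n\Lambda}+3\le I/2,\qquad n-k=Iz_2+I-s'>0.
\]
In the front pool $\zeta_i=Hz_1/(H+s')\le z_1$, and in the reserve $\zeta_i=Iz_2/(I-s')$. In both pools $1+\zeta_i\le n$. Lemma~\ref{lem:tails} therefore applies, with $1-\sigma\ge1/n$.

Let $\delta$ be the probability that all front servers are busy. Routed jobs enter the reserve at rate at most $H\delta$, and $\sum_id_i=H\E X_{\min}$. For $j\ge1$ we have $\Pp(X_{\min}\ge j)\le\min\{\delta,\sigma^j\}$, so
\[
\delta+\E X_{\min}\le\sum_{j\ge0}\sqrt{\delta\sigma^j}\le2n\sqrt\delta.
\]
The first equality in \eqref{eq:Qi} now gives
\begin{equation}\label{eq:upper}
Q\le z_1(Hz_1+H)+\frac{I^2z_2^2}{I-s'}+nH(\delta+\E X_{\min})\le\frac{I}{I-s'}Q^\star+2n^3\sqrt\delta.
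\end{equation}

To bound $\delta$, consider a loss system $Y$ on the front pool, driven by the same arrivals and ticks. In $Y$, a routed job joins the first empty queue and is lost if there is none. The inequalities $Y_i\le X_i$, $i\le k$, are preserved. Indeed, if a routed job joins queue $i$ in $Y$ while $X_i=0$, then $i$ is also the first empty queue of $X$. The pair is empty whenever $X$ is, so it has a stationary law.

Let $\delta_0$ be the probability that $Y$ has no empty queue. The mean number of busy front servers is $Hz_1+H(1-\delta_0)$ in $Y$ and at most $Hz_1+H$ in $X$. The two numbers are ordered integers, so they differ with probability at most $H\delta_0$. Hence $\delta\le(1+H)\delta_0\le n\delta_0$.

The law of the sorted vector $Y$ is unchanged if a routed job picks an empty queue uniformly. That version is reversible. With $r=Hz_1/k$, a state $y$ with $j$ busy servers has weight
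\[
r^{|y|-j}\prod_{i=0}^{j-1}\Big(r+\frac H{k-i}\Big),\qquad\text{where }0^0=1.
\]
The probability $\delta_l$ of exactly $l$ empty queues therefore satisfies
\[
\frac{\delta_{l-1}}{\delta_l}=\frac{H+rl}{(k-l+1)(1-r)}\le1-\frac{s-l}n,\qquad1\le l\le s.
\]
Here we used that the denominator is at most $n$ and exceeds the numerator by $s'-l+1-r$. Multiplying gives $\delta_0\le e^{-s(s-1)/(2n)}\le e^{-25\Lambda/2}$.

By Cauchy--Schwarz, $Q^\star\ge Iz_2^2+Hz_1^2\ge F^2/n$. Thus $2n^3\sqrt\delta\le2F^2n^{-11/4}\le Q^\star/I$. Substituting in \eqref{eq:upper} gives $Q/Q^\star\le1+(2s'+1)/I\le1+\varepsilon$.
\qed

\section{Joint design of fallback and protection}\label{sec:joint}

We now allow arbitrary state-dependent protection. The cost rate $c_b$ grows in proportion to $n$, which keeps the cost per protected job fixed.

\begin{thm}[Optimal design with protection]\label{thm:joint}
Fix $\rho,a\in(0,1)$ and $c>0$, and let $\lambda=\rho n$ and $c_b=cn$. Define
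\[
z=\min\Big\{\frac{a\rho}{1-\rho},\ \frac{c}{2a\rho}\Big\},\qquad \bar b=1-\frac{z(1-\rho)}{a\rho}.
\]
\begin{enumerate}[label=(\roman*)]
\item If $z\le1/25$, then, with the infimum taken over all stable designs,
\[
\lim_{n\to\infty}\frac1n\inf\big(Q+c_b\E b(X)\big)=(1-\rho)z^2+c\bar b.
\]
The limit is attained by the constant policy $b\equiv\bar b$ together with the two-pool design for the fault probability $a(1-\bar b)$.
\item Without any restriction on $z$, every stable design with the uniform fallback has $Q+c_b\E b(X)\ge n\min\{c,a\rho^2\}-\sqrt n$.
\end{enumerate}
\end{thm}

Part (i) covers all protection costs when, for example, $\rho=0.5$ and $a\le0.04$, or $\rho=0.8$ and $a\le0.01$. For fixed $\rho$ and $c$, the limit in (i) is of order $a^2$ as $a\to0$, while the bound in (ii) is of order $a$. Feedback protection therefore cannot make up for a uniform fallback.

The main step is the following inequality, which we prove in the next two subsections.

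\begin{prop}\label{prop:dual}
Fix $0<z\le1/25$. Uniformly over $\lambda<n$, $a$ and all stable designs,
\[
Q\ge2zF\,\E[1-b(X)]-z^2I-o(n).
\]
\end{prop}

\subsection{One server with a time-varying stray rate}

Put $r_*=z/(1+z)$ and $\alpha=2z+z^2$. Let $r\ge0$ be a bounded, measurable, deterministic function on $[0,T]$. Let $m(t)$ be the mean length of an initially empty single-server queue with Poisson arrivals of intensity $r$ and unit service rate.

The next lemma is a tangent-plane bound at the constant intensity $r_*$. Its proof, in Appendix~\ref{app:tangent}, uses convexity in the arrival intensity. This idea comes from work on Ross's conjecture \citep{rolski,chang}.

\begin{lem}\label{lem:tangent}
There is a probability measure $\nu$ on $(0,\infty)$, depending only on $z$, with $\int\theta^{-1}d\nu=(1+z)^2$ and $\int\theta^{-2}d\nu=(1+z)^3(1+2z)$, such that
\[
m(t)\ge\int\!\!\int_0^te^{-\theta(t-s)}r(s)\,ds\,\nu(d\theta)-z^2.
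\]
\end{lem}

Think of the server as earning $\alpha$ per stray job and $z^2$ per routed job, and as paying for waiting. It earns $z^2$ per unit time if it is kept busy by routed jobs alone. It earns the same if it receives only stray jobs at rate $r_*$. The next lemma will show that alternating between these roles earns no more. Its function $\ell$ will bound the net earnings from routed jobs.

\begin{lem}\label{lem:single}
Let $0<z\le1/25$. There are a Lipschitz function $\chi$ with $0\le\chi\le\sup r$ and $\chi(T)=0$, and a function $\ell\ge0$, such that
\begin{equation}\label{eq:chi}
\chi'=\chi+z^2-r-\ell\quad\text{a.e.},\qquad \int_0^T\big((\alpha-m)r+\ell\big)\,dt\le z^2(T+3).
\end{equation}
\end{lem}

\pf{Proof}
We first show that on every interval $[t_0,t_1]\subset[0,T]$,
\begin{equation}\label{eq:interval}
\int_{t_0}^{t_1}(\alpha-m)r\,dt\le z^2(t_1-t_0+C_z),\qquad C_z=2(1+z)(1+2z).
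\end{equation}
Let $y_\theta(t)=\int_{t_0}^te^{-\theta(t-s)}r(s)\,ds$, so that $r=\theta y_\theta+y_\theta'$. Since $\alpha+z^2=\int(2r_*/\theta)\,d\nu$, Lemma~\ref{lem:tangent} gives $\alpha-m\le\int(2r_*/\theta-y_\theta)\,d\nu$. For each $\theta$, maximizing two quadratics gives
\[
\int_{t_0}^{t_1}\Big(\frac{2r_*}\theta-y_\theta\Big)(\theta y_\theta+y_\theta')\,dt\le\frac{r_*^2}\theta(t_1-t_0)+\frac{2r_*^2}{\theta^2}.
\]
Integration against $\nu$ proves \eqref{eq:interval}. The assumption $z\le1/25$ ensures that
\begin{equation}\label{eq:numbers}
C_z<2.25<\log(625/51)\le\log(1/\alpha).
\end{equation}

Now let $g(t)=\int_0^te^{-s}(r(s)-z^2)\,ds$ and $\hat g(t)=\max_{t\le s\le T}g(s)$. Define $\chi=e^t(\hat g-g)$ and $\ell=-e^t\hat g'\ge0$. These functions satisfy the stated bounds and the differential equation, and $\ell=0$ where $\chi>0$. Almost everywhere on $\{\chi=0\}$ we have $\chi'=0$ and $\ell=z^2-r$. On that set the integrand in \eqref{eq:chi} is at most $z^2$, because $\alpha<1$.

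Next consider a component $(t_0,t_1)$ of $\{\chi>0\}\cap(0,T)$ with $\chi(t_0)=0$. On it, $\psi=\chi+z^2$ satisfies $r=\psi-\psi'$. Let $t'$ be the first time at which $\psi=z^2/\alpha$, or $t_1$ if there is none. Before $t'$ we have $\alpha\le z^2/\psi$, so
\[
\int_{t_0}^{t'}(\alpha-m)r\,dt\le z^2\int_{t_0}^{t'}\Big(1-\frac{\psi'}\psi\Big)dt=z^2(t'-t_0)-z^2\log\frac{\psi(t')}{z^2}.
\]
If $t'=t_1$, the component contributes at most $z^2(t_1-t_0)$. Otherwise the logarithm equals $\log(1/\alpha)$, and the same bound follows from \eqref{eq:numbers} and from \eqref{eq:interval} applied to $[t',t_1]$. At most one component remains, the one starting at time zero. By \eqref{eq:interval}, it adds at most $3z^2$.
\qed

\subsection{From one server to many}

Under feedback, the stray rate is random and correlated with the queues. However, all servers share a single protection path, and such paths form a compact family. This lets us reduce to deterministic paths.

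\pf{Proof of Proposition~\ref{prop:dual}}
Run a stable design in stationarity on $[0,T]$. Put $R_i=Fp_i$ and $u(t)=1-b(X(t))$. Represent the stray arrivals at server $i$ as $N_i(R_i\int_0^tu)$, where all the $N_i$ and $S_i$ are independent unit-rate Poisson processes. For measurable $v:[0,T]\to[0,1]$, let $Z_i^v$ be the initially empty queue with arrivals $N_i(R_i\int_0^tv)$ and ticks $S_i$.

Count the jobs present at time zero as routed. Let $G_i(t)$ indicate that server $i$ of the actual system is serving a routed job. Then $G_i$ decreases only at ticks of $S_i$. Queue $i$ contains at least $Z_i^u$ stray jobs, so $X_i\ge Z_i^u+G_i$.

Let $r_i=R_i\E u(0)$ and $h_i$ be the mean stray and routed rates at server $i$. The number of routed departures is at least the number of routed arrivals plus $X_i(0)-X_i(T)$. Hence $\E\int_0^TG_i\,dt\ge h_iT$. By \eqref{eq:flow}, $Q_i\ge R_i\E[u(t)X_i(t)]$. Therefore
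\begin{equation}\label{eq:gamma}
T(\alpha r_i+z^2h_i-Q_i)\le\E\,\Gamma_i(u),
\end{equation}
where
\[
\Gamma_i(v)=\int_0^T\big[(\alpha-Z_i^v)R_iv+(z^2-R_iv)G_i\big]dt.
\]
In this definition, $G_i$ remains the actual process for every $v$.

Fix $K\ge1$ and let $\mathcal I=\{i:R_i\le K\}$. Below, $C$ denotes constants that depend only on $K$ and $T$. For deterministic $v$ and $i\in\mathcal I$, take $\chi_i$ and $\ell_i$ from Lemma~\ref{lem:single} with $r=R_iv$. Integrate by parts, using $\chi_i(T)=0$ and $dG_i\ge-G_i(t-)\,dS_i$. This gives
\[
\int_0^T(z^2-R_iv)G_i\,dt=\int_0^T(\ell_i+\chi_i'-\chi_i)G_i\,dt\le\int_0^T\ell_i\,dt+\int_0^T\chi_i(t)G_i(t-)(dS_i-dt).
\]
The last integrals are terminal values of orthogonal martingales, each with variance at most $K^2T$. The variables $\int_0^T(\alpha-Z_i^v)R_iv\,dt$ are independent across $i$ and have variances at most $C$. Lemma~\ref{lem:single} thus yields
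\begin{equation}\label{eq:fixedv}
\E\Big(\sum_{i\in\mathcal I}\Gamma_i(v)-nz^2(T+3)\Big)^+\le C\sqrt n.
\end{equation}
Appendix~\ref{app:net} extends this estimate to the random path $u$ by a finite covering. The result is that $\E\sum_{i\in\mathcal I}\Gamma_i(u)\le nz^2(T+3)+o(n)$, uniformly over designs for fixed $K$ and $T$.

At most $n/K$ servers lie outside $\mathcal I$, and each has $\alpha r_i+z^2h_i\le1$. Summing \eqref{eq:gamma} gives
\[
2zF\,\E[1-b(X)]+z^2\lambda-Q\le n\Big(z^2+\frac{3z^2}T+\frac1K\Big)+o(n).
\]
Let $n\to\infty$, and then $K,T\to\infty$.
\qed

\pf{Proof of Theorem~\ref{thm:joint}}
(i) Write $\beta=\E b(X)$. By Proposition~\ref{prop:dual},
\[
(Q+c_b\beta)/n\ge2za\rho(1-\beta)-z^2(1-\rho)+c\beta-o(1).
\]
The slope in $\beta$ is $c-2za\rho\ge0$, and it vanishes unless $\bar b=0$. The right side is thus minimized at $\beta=\bar b$, where it equals $(1-\rho)z^2+c\bar b-o(1)$. Conversely, the policy $b\equiv\bar b$ produces the dynamics of an unprotected system with stray rate $zI\le I/2$. Theorem~\ref{thm:pools} gives $Q=(1+o(1))z^2I$ for its two-pool design.

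(ii) The total $|X|$ stochastically dominates the stationary $M/M/\infty$ queue, which is Poisson with mean $\lambda$. Hence $\E(\lambda-|X|)^+\le\sqrt\lambda$. By \eqref{eq:flow},
\[
Q\ge a\rho\,\E[(1-b(X))|X|]\ge na\rho^2(1-\beta)-\sqrt n.
\]
Adding $cn\beta$ proves the claim.
\qed

\section{Concluding Remarks}\label{sec:end}

For identical servers under faulty shortest-queue routing, an uneven fallback and a fixed tie-breaking order reduce delay without additional information. The two-pool design does require knowledge of $a$ and $\lambda$. It also tolerates a smaller surge in faults than the uniform fallback, since unprotected stability requires $a\lambda\max_ip_i<1$.

We leave open 1) the joint problem for $z>1/25$, a constant that comes from \eqref{eq:numbers} and is not claimed to be sharp; 2) the optimal fallback when the idle capacity is of order $\sqrt n$; 3) designs for an uncertain fault probability; and 4) general service times.

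\appendix
\section{Appendices}

\subsection{Proof of Lemma~\ref{lem:tails}}\label{app:tails}
Since $\sum_i(\sigma-Fp_i)\ge H$, there are $w_i\ge0$ with $\sum_iw_i=H$ and $Fp_i+w_i\le\sigma$. As in \citet{xie}, apply the generator to $W(x)=\frac12\sum_ix_i^2$:
\[
\mathcal LW(x)\le\sum_iFp_ix_i+Hx_{\min}-|x|+n\le-(1-\sigma)|x|+n.
\]
The Foster--Lyapunov criterion \citep{meyn} gives a stationary law with finite mean, and a mean hitting time $O(1+W(x))$ for the empty state. Summing the level-crossing equations over all servers and all levels from $j$ upward gives
\[
\sum_i\Pp(X_i\ge j+1)=\sum_iFp_i\Pp(X_i\ge j)+H\Pp(X_{\min}\ge j)\le\sigma\sum_i\Pp(X_i\ge j).
\]
The tail bound follows by induction.
\qed

\subsection{Proof of Lemma~\ref{lem:tangent}}\label{app:tangent}
Fix $t$ and $L>0$, and extend $r$ by zero to $[-L,0)$. Start a queue $Z$ at time $-L$ from the geometric law $\pi_*(j)=(1-r_*)r_*^j$, whose mean is $z$. Give it the arrival intensity $r_*+\epsilon\phi$, where $\phi=r-r_*$ and $0\le\epsilon\le1$. Let $M(\epsilon)=\E Z(t)$, and let $D_s$ denote the change caused by inserting an arrival at time $s$. Differentiating the Poisson series term by term \citep[cf.][Chapter 19]{last} gives
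\[
M'(\epsilon)=\int\E[D_sZ(t)]\phi(s)\,ds,\qquad M''(\epsilon)=\iint\E[D_sD_{s'}Z(t)]\phi(s)\phi(s')\,ds\,ds',
\]
with integrals over $[-L,t]$. This is justified because $Z(t)$ is at most $Z(-L)$ plus the number of arrivals.

Let $w(s)$ be the number of wasted ticks in $(s,t]$. An inserted job is absorbed by the first later tick that would have been wasted. Hence $D_sZ(t)=\mathbf 1\{w(s)=0\}$. Now insert jobs at $s<s'$. If $w(s)>w(s')$, the first is absorbed before the second arrives, and the second difference is zero. If $w(s)=w(s')=w$, the second difference is $(2-w)^+-2\cdot\mathbf 1\{w=0\}=\mathbf 1\{w=1\}$. Therefore
\[
M''(\epsilon)=\E\Big(\int\phi(s)\mathbf 1\{w(s)=1\}\,ds\Big)^2\ge0.
\]
Let $\kappa(s)$ be the probability that the stationary queue with arrival rate $r_*$ wastes no tick in an interval of length $s$. Convexity gives
\begin{equation}\label{eq:tan}
M(1)\ge M(0)+M'(0)=z+\int_{-L}^t\kappa(t-s)(r(s)-r_*)\,ds.
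\end{equation}

It remains to identify $\kappa$, by the usual spectral argument for reversible chains \citep{keilson}. Let $-\mathcal A$ be the generator of the queue with arrival rate $r_*$, killed at its first wasted tick. The operator $\mathcal A$ is bounded, self-adjoint, nonnegative and injective on $\ell^2(\pi_*)$. Thus $\kappa(s)=\langle1,e^{-s\mathcal A}1\rangle=\int e^{-\theta s}\nu(d\theta)$ for a probability measure $\nu$ on $(0,\infty)$. The function $f(j)=(1+z)(j+1)$ solves $\mathcal Af=1$, so
\[
\int\theta^{-1}d\nu=\langle1,f\rangle=(1+z)^2,\qquad\int\theta^{-2}d\nu=\langle f,f\rangle=(1+z)^3(1+2z).
\]
Let $L\to\infty$ in \eqref{eq:tan}. For $\epsilon=1$ we have $\E Z(0)\to0$, so $M(1)\to m(t)$. Since $z-r_*(1+z)^2=-z^2$, the lemma follows.
\qed

\subsection{Covering step of Proposition~\ref{prop:dual}}\label{app:net}
Fix $\eta\in(0,1)$. By the Arzel\`a--Ascoli theorem, there are deterministic paths $v_1,\dots,v_M$ with values in $[0,1]$, depending only on $T$ and $\eta$, such that every path $v$ satisfies $\sup_t|\int_0^t(v-v_j)|\le\eta$ for some $j$. For such $v$ and $j$, and for $i\in\mathcal I$, write
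\[
\Gamma_i(v)-\Gamma_i(v_j)=R_i\int_0^T(\alpha-Z_i^{v_j}-G_i)(v-v_j)\,dt-R_i\int_0^T(Z_i^v-Z_i^{v_j})v\,dt.
\]
The process $Z_i^{v_j}$ has at most $N_i(KT)$ upward jumps, and $G_i$ has at most $S_i(T)$ downward jumps. Integration by parts therefore bounds the first term by $K\eta(3+2N_i(KT)+2S_i(T))$.

For the second term, let $B_{ij}$ be the set of times $t\le T$ such that $N_i$ has a point within $K\eta$ of $R_i\int_0^sv_j$, either for $s=t$ or for some tick $s\le t$ of $S_i$. For $t\notin B_{ij}$, the two arrival counts agree at $t$ and at all earlier ticks, so $Z_i^v(t)=Z_i^{v_j}(t)$. Writing $|B_{ij}|$ for Lebesgue measure, we get
\[
|\Gamma_i(v)-\Gamma_i(v_j)|\le\omega_{ij}:=K\eta\big(3+2N_i(KT)+2S_i(T)\big)+KN_i(KT)|B_{ij}|.
\]
Independence of $N_i$ and $S_i$ gives $\Pp(t\in B_{ij})\le2K\eta(1+T)$. Hence $\E\omega_{ij}\le C\sqrt\eta$ by Cauchy--Schwarz, and $\E\omega_{ij}^2\le C$. Each $\omega_{ij}$ depends only on $(N_i,S_i)$, so these variables are independent across $i$. It follows that
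\[
\E\max_j\sum_{i\in\mathcal I}\omega_{ij}\le Cn\sqrt\eta+CM\sqrt n.
\]
The bound by $\omega_{ij}$ holds pathwise, so it applies to the random path $u$. Together with \eqref{eq:fixedv} for $v_1,\dots,v_M$, it gives
\[
\E\sum_{i\in\mathcal I}\Gamma_i(u)\le nz^2(T+3)+Cn\sqrt\eta+CM\sqrt n.
\]
Divide by $n$, let $n\to\infty$, and then let $\eta\to0$.
\qed

\end{document}
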